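# PCTL with One Hidden Proposition is Universal for Finite-Dimensional Convex $\Sigma^1_1$ Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chodil and Kučera proved that satisfiability for Probabilistic Computational Tree Logic (PCTL) is highly undecidable. We study what PCTL formulae can say about their models. We show that every convex $\Sigma^1_1$ constraint on the probabilities of finitely many $\omega$-regular events, even one that depends on the whole history, is expressible up to bisimilarity by a PCTL formula with one hidden proposition. A countable Markov chain is determined up to bisimilarity by such a formula iff it is bisimilar to a hyperarithmetical chain of bounded branching. The sets of vectors of reachability probabilities attained in the models of PCTL formulae are exactly the finite unions of convex $\Sigma^1_1$ sets. For finite models, the same holds with "$\Sigma^1_1$ set" replaced by "recursively enumerable union of rational semialgebraic sets".

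## 1 Introduction

An undecidability proof shows that a finite description can hide a computation. It does not say which objects have such a description, and this second question has led to several classical theorems. After the word problem for groups was shown undecidable, Higman [9] proved that a finitely generated group embeds into a finitely presented one iff it is recursively presented. The undecidability of tiling was followed by Hochman's simulation of all effective subshifts by finite sets of tiles [10]. In first-order logic, Kleene [11] showed that a recursively axiomatized theory in a finite language, with only infinite models, becomes finitely axiomatizable once additional predicates are allowed.

For non-probabilistic temporal logics, additional symbols have a modest effect. CTL with quantified propositions stays within monadic second-order logic [12]. Every satisfiable CTL formula has a finite model, so no such formula can single out a behaviour that needs infinitely many states.

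The logic PCTL [8] describes Markov chains, and Chodil and Kučera [5] proved that its satisfiability problem is $\Sigma^1_1$-hard. The main obstacle in their proof is *convexity*: a state can be replaced by several states that behave like it on average, and a formula does not notice. They conclude by asking for the limits of synthesis from PCTL specifications. We address the expressive side of this question. For the vectors of reachability probabilities that a formula can enforce, we prove that convexity and a bound on descriptive complexity are the only obstacles. We also determine exactly which Markov chains can be specified using hidden propositions.

**Related work.** Satisfiability for qualitative PCTL is decidable, although satisfiable formulae need not have finite models [3]. Strategy synthesis for PCTL objectives is highly undecidable [2]. Finite satisfiability was shown undecidable in [4], which also gives a formula with two numerical parameters that enforces arbitrarily large models. In [5], the hardness of general and finite satisfiability is established for the $\mathbf F,\mathbf G$-fragment. The formulae of [4,5] force a model to *contain* a run representing a computation, and their transition probabilities are dictated by the encoding. We need to prescribe the observable transition probabilities of the *whole* model, with no additional steps.

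For finitely many $\omega$-regular objectives in a finite Markov decision process, the achievable probability vectors form a polyhedral set [7]. We are not aware of an earlier description of the corresponding sets for PCTL.

**Our contribution.** We prove three theorems about finite or countable Markov chains.

1. *Universality* (Theorem 15). Fix finitely many $\omega$-regular events, or more generally $\Delta^1_1$ events with finitely many residuals. Require that after every history $w$, the vector of their probabilities lies in a convex set $K_w$, where the family $(K_w)$ is $\Sigma^1_1$. Require also that a given $\Sigma^1_1$ property of traces holds almost surely. The chains meeting these requirements are, up to bisimilarity, exactly the models of a PCTL formula with one hidden proposition. The theorem fails for infinitely many events (Proposition 16).

2. *Characteristic formulae* (Theorem 17). A chain is determined up to bisimilarity by a formula with hidden propositions iff it is bisimilar to a hyperarithmetical chain of bounded branching. In particular, the behaviour of every probabilistic Turing machine is specified, step for step, by one formula.

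3. *Attainable probabilities* (Theorem 18). Let $Y\subseteq X\subseteq[0,1]^d$. There is a formula whose models attain exactly the vectors of reachability probabilities in $X$, and whose finite models attain exactly those in $Y$, iff the following holds. The set $X$ is a finite union of convex $\Sigma^1_1$ sets, and $Y$ is a finite union of convex sets, each a recursively enumerable union of rational semialgebraic sets. The $\mathbf F,\mathbf G$-fragment suffices here.

The third theorem yields both hardness results of [5] for a single formula in which only two thresholds vary. It also shows that the probabilities a formula can force are exactly the hyperarithmetical reals in $[0,1]$, and that comparing the vectors attained by two formulae is $\Pi^1_2$-complete (Corollary 19).

The proofs do not use the results of [4,5], but they borrow three ideas from there: storing data at extreme points of a convex set, cyclic phases, and absorbing markers. There are two main new ingredients. First, we use martingale convergence to obtain *polynomial* constraints from linear ones. The probabilistic fact behind this is a simple case of the asymptotic exchangeability of conditionally identically distributed sequences [1]. Second, we show that membership in a convex set can be certified by infinite computations that run only on a set of runs of measure zero. This allows every state to start its own verification without delaying the chain.

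## 2 Preliminaries

We use standard facts about bounded martingales [17], convex sets [15], and the analytical hierarchy [14].

### 2.1 The Logic PCTL

A *Markov chain* consists of a finite or countable set $S$ of states, a stochastic matrix $P$, and a valuation assigning a set of atomic propositions to each state. Every chain has a *root* $o$ from which all states are reachable. *Paths* and *runs* are finite and infinite sequences of states connected by transitions of positive probability. A chain has *bounded branching* if the number of immediate successors of a state is bounded.

We write $s_0,s_1,\ldots$ for the random run, and $\mathbb P_s,\mathbb E_s$ for probability and expectation when $s_0=s$. For a function $x$ on states, $x'$ denotes the random variable $x(s_1)$. The function is *harmonic* if $x(s)=\mathbb E_s[x']$ for all $s$.

PCTL formulae are Boolean combinations of propositions and of formulae $\mathsf P_{\bowtie r}\Phi$. Here $\bowtie$ is a comparison, $r\in[0,1]$ is rational, and $\Phi$ is $\mathbf X\varphi$ (next), $\varphi\,\mathbf U\,\psi$ (until), or $\varphi\,\mathbf U^k\psi$ (until within $k$ steps). A state $s$ satisfies $\mathsf P_{\bowtie r}\Phi$ iff $\mathbb P_s(\Phi)\bowtie r$. The connectives $\mathbf F$, $\mathbf F^k$ (eventually) and $\mathbf G$ (always) are derived as usual, and we attach the constraint to the connective, as in $\mathbf G_{=1}\varphi$. The *$\mathbf F,\mathbf G$-fragment* uses only $\mathbf F$ and $\mathbf G$. A *model* of $\varphi$ is a chain whose root satisfies $\varphi$.

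Fix a finite set $O$ of *observable* propositions; the others are *hidden*. Let $\Gamma=2^O$, and let $\gamma(s)\in\Gamma$ be the observable part of the valuation. The *trace* of a path or run is its image under $\gamma$. Two chains are *$O$-bisimilar* [13] if their roots are related by an equivalence under which related states have the same $\gamma$ and the same probability of moving into each class. A formula *specifies* the class of all chains that are $O$-bisimilar to one of its models.

A chain $N$ *covers* $M$ if there is a root-preserving map $\pi$ from the states of $N$ to those of $M$ such that $\sum_{t\in\pi^{-1}(u)}P_N(s,t)=P_M(\pi(s),u)$. Valuations and other functions on states are pulled back along $\pi$. Covering implies bisimilarity and preserves PCTL formulae. Unfolding a chain into a tree gives a cover, and so does adding finite memory. We can also *toss a bit with bias $x$*, where $x:S\to[0,1]$: on leaving $s$, we choose a bit with mean $x(s)$, independently of the successor, and store it in the successor. The last two operations preserve finiteness.

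Fix a formula $\varphi$. The *type* of a state records which propositions of $O$ and of $\varphi$ hold there. For every subformula $\mathsf P_{\bowtie r}\Phi$, it also records whether the probability of $\Phi$ is below, equal to, or above $r$. A type determines the truth of all subformulae. Hence, each $\Phi$ corresponds to an $\omega$-regular set $L_\Phi$ of sequences of types, and a type prescribes an interval for the probability of $L_\Phi$. Induction on subformulae gives the following.

> **(T)** If a chain is labelled by types so that every $\mathbb P_s(L_\Phi)$ lies in the interval prescribed by the label of $s$, then, under the valuation given by the labels, the label of each state is its type.

**Lemma 1.**

(a) *Suppose that the roots of finitely many chains have the same type. Add a fresh root with the same propositions, whose transitions are a convex combination of those of the old roots. Then the root of this* mixture *has that type.*

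(b) *Every satisfiable formula has a model of bounded branching (cf. [3]).*

(c) *Every formula can be effectively replaced by one that specifies the same class and has only one hidden proposition.*

*Proof.* Item (a) follows from (T), since intervals are convex.

For (b), let $\mu(w)$ be the probability that the sequence of types in a given model starts with $w$. Consider the tree of non-empty words $w$ with $\mu(w)>0$, where $P(w,w\theta)=\mu(w\theta)/\mu(w)$ and $w$ is labelled by its last letter. The probability of $L_\Phi$ from $w$ is an average of its probabilities from states of that type, so (T) applies.

For (c), number the valuations of the hidden propositions by $0,\ldots,N$, and take a fresh proposition $\mathit{hid}$. Replace each hidden $p$ by the disjunction of $\mathbf X_{=j/N}\,\mathit{hid}$ over the valuations $j$ that make $p$ true. In a model of the new formula, these disjunctions define a model of the old one. Conversely, in a model of the old formula, toss $\mathit{hid}$ with bias $j/N$ at the states with valuation $j$. ∎

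### 2.2 Convex Specifications

Let $\omega|k$ denote the prefix of length $k$ of an infinite sequence $\omega$. A set $A$ of infinite words over a finite alphabet is $\Sigma^1_1$ if there is a decidable relation $T$ such that
$$\omega\in A\iff \exists f\in\mathbb N^{\mathbb N}\ \forall k\ \ T(\omega|k,\,f|k).\tag{1}$$
We call $f$ a *witness* for $\omega$. Such sets are measurable for the completion of every Borel probability measure. A subset of $[0,1]^d$ is $\Sigma^1_1$ if the set of binary expansions of its points, viewed as words over $\{0,1\}^d$, is $\Sigma^1_1$. For a family of sets indexed by finite words, the index is an additional argument of $T$.

A set is $\Delta^1_1$, or *hyperarithmetical*, if both it and its complement are $\Sigma^1_1$. A chain with $S\subseteq\mathbb N$ is hyperarithmetical if $S$, $\gamma$, and the relation $P(s,t)>r$ for rational $r$ are. This includes all computable chains.

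The *residuals* of $L\subseteq\Gamma^\omega$ are the sets $u^{-1}L=\{\omega\mid u\omega\in L\}$ for $u\in\Gamma^*$. We write $\mathbb P_s(L)$ for the probability that the trace from $s$ belongs to $L$.

**Definition 2.** A *convex specification* $\mathcal S$ consists of

- $\Delta^1_1$ sets $L_1,\ldots,L_d\subseteq\Gamma^\omega$, each with finitely many residuals;
- a $\Sigma^1_1$ family of convex sets $K_w\subseteq[0,1]^d$, where $w\in\Gamma^+$;
- a $\Sigma^1_1$ set $A\subseteq\Gamma^\omega$.

A chain *satisfies* $\mathcal S$ if $\mathbb P_o(A)=1$ and, for every path from $o$ with trace $w$ and last state $s$, we have $(\mathbb P_s(L_1),\ldots,\mathbb P_s(L_d))\in K_w$.

The sets $K_w$ may be empty and need not be closed or even Borel. The $L_i$ can be $\omega$-regular properties or rational bounds on long-run frequencies. For example, one can require that the entropy of the next letter is at least a given computable function of the history. As an input to an algorithm, $\mathcal S$ is given by the relations in (1) and the transition table of the residuals. All constructions below are effective.

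## 3 Simulating Linear Systems by PCTL

Our plan is to store the probabilities $\mathbb P_s(L_i)$ in real-valued registers, and to let a machine running along the chain check that they belong to $K_w$. There are two obstacles. First, PCTL constrains only the *average* of a register over the successors, while a machine needs its configuration to be passed on exactly. Section 4 deals with this. Second, each check takes infinitely long, the chain cannot wait for it, and the checked vector may drift in the meantime. Section 5 deals with this. We start with an intermediate language for constraints on averages.

**Definition 3.** A *linear system* has a finite set $Q$ of labels, some of them initial, a number $m$ of registers, and finitely many rules. A *realization* is a chain with maps $q:S\to Q$ and $x:S\to[0,1]^m$ such that $q(o)$ is initial and every state $s$ obeys all rules. There are two kinds of rules.

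- A *linear rule* requires $f(q(s),x(s))+\mathbb E_s[g(q(s),q',x')]\ge0$. For fixed labels, $f$ and $g$ are affine functions with rational coefficients.
- A *reachability rule* $(U,V)$, where $V\subseteq U\subseteq Q$, requires that if $q(s)\in U$, then some path from $s$ with all labels in $U$ ends with a label in $V$.

We describe labels as tuples of finite-valued components. Linear rules can express equalities, forbid transitions between given labels, and refer to conditional expectations given an event about $q'$ whose probability is fixed to $1/2$. They can be restricted to some labels. Conditions on the root are imposed through a flag carried by all initial labels.

**Proposition 4.** *For every linear system there is a PCTL formula $\psi$, with propositions encoding the labels, such that every model of $\psi$ is a realization for suitable register values, and every realization is covered by a model of $\psi$.*

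*Proof.* Add a component $\rho\in\{0,1\}^m$ to the labels, and represent the registers by $x(s)=\mathbb E_s[\rho']$. Write $\ell=(q,\rho)$. For each linear rule, put
$$\kappa(\ell_0,\ell_1,\ell_2)=\tfrac12+\varepsilon\big(f(q_0,\rho_1)+g(q_0,q_1,\rho_2)\big),$$
with a rational $\varepsilon>0$ so small that $\kappa$ has values in $[0,1]$. Since $f$ and $g$ are affine, the rule says that $\mathbb E_s[\kappa(\ell(s_0),\ell(s_1),\ell(s_2))]\ge\frac12$.

Extend the labels further by a record of the previous two values of $\ell$, by a *phase* in $\mathbb Z_5$, and by a bit $c$ for each linear rule. Impose the following conditions on every state $s$:

- with probability one, the record is updated correctly and the phase increases by one;
- $\mathbb P_s(c(s_1)=1)$ equals $\kappa$ applied to the three values of $\ell$ stored at $s$;
- $\mathbb P_s(c(s_3)=1)\ge\frac12$.

The first two conditions turn the third into the original rule. Conversely, every realization is covered by a chain meeting these conditions: toss the bits with the required biases and add the finite memory. This cover is finite if the realization is.

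Apart from the initial labels and the reachability rules, only *basic conditions* of the following form remain, where $k\le3$:
$$\text{if } s \text{ has label } p,\text{ then }\ \mathbb P_s(\text{the label of } s_k \text{ is in } E)\bowtie r.\tag{2}$$
Use the extended labels as propositions, identify a set of labels with its disjunction, and let $\mathit{ph}_i$ be the set of labels of phase $i$. If $p$ has phase $i$, express (2) by $p\Rightarrow\mathbf F^k_{\bowtie r}(\mathit{ph}_{i+k}\wedge E)$. Express a reachability rule by $U\Rightarrow(U\,\mathbf U_{>0}\,V)$. The formula $\psi$ says that the root has an initial label and, using $\mathbf G_{=1}$, that every state has exactly one label, satisfies all $\mathit{ph}_i\Rightarrow\mathbf X_{=1}\mathit{ph}_{i+1}$, and satisfies the implications above. ∎

## 4 Representing Stacks by Points on a Parabola

If the bias of a coin is a martingale, then late tosses are almost independent. This produces products of probabilities from linear rules. For a sequence $I=(i_1,\ldots,i_k)$ of coordinates and $\xi\in\mathbb R^d$, let $\xi^I=\xi_{i_1}\cdots\xi_{i_k}$.

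**Lemma 5.** *Let $e:S\to\{0,1\}^d$ and $x:S\to[0,1]^d$ satisfy $x(s)=\mathbb E_s[x']=\mathbb E_s[e']$ for all $s$. Put*
$$m_I(s)=\mathbb E_s[e_{i_1}(s_1)\cdots e_{i_k}(s_k)].$$
*From every starting state, almost surely $x(s_n)$ converges to a limit $\xi$ and $m_I(s_n)$ converges to $\xi^I$.*

*Proof.* The sequence $x(s_n)$ is a bounded martingale, so it converges. Let $\delta(s)=\mathbb E_s\|x(s_k)-x(s)\|_2^2$. Martingale increments are orthogonal, so
$$\sum_n\mathbb E\,\delta(s_n)=\sum_n\big(\mathbb E\|x(s_{n+k})\|_2^2-\mathbb E\|x(s_n)\|_2^2\big)\le kd .$$
Hence, $\delta(s_n)\to0$ almost surely. Put $Z_0=1$ and $Z_j=Z_{j-1}e_{i_j}(s_j)$. By the Markov property, $\mathbb E_s[Z_j]=\mathbb E_s[Z_{j-1}x_{i_j}(s_{j-1})]$. Therefore,
$$\big|\mathbb E_s[Z_j]-x_{i_j}(s)\,\mathbb E_s[Z_{j-1}]\big|\le\mathbb E_s|x_{i_j}(s_{j-1})-x_{i_j}(s)|\le\sqrt{\delta(s)}$$
for $j\le k$. It follows that $|m_I(s)-x(s)^I|\le k\sqrt{\delta(s)}$, which proves the claim. ∎

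**Lemma 6.** *Let $u,\hat u$ be registers of a linear system. The system can be extended so that*

(a) *in every realization of the extension, $\hat u\ge u^2$ at all states;*

(b) *every (finite) realization of the original system in which $\hat u=u^2$ is covered by a (finite) realization of the extension.*

*Proof.* Add a label component with values *load* and *hold*, a bit $e$, and registers $z,\hat z$. In the following rules, *load* and *hold* refer to the next state:
$$\mathbb P_s(\mathit{load})=\tfrac12,\qquad \mathbb E_s[z'\mid \mathit{load}]=u(s),\qquad \mathbb E_s[\hat z'\mid \mathit{load}]=\hat u(s),$$
$$\mathbb E_s[z'\mid \mathit{hold}]=\mathbb E_s[e'\mid \mathit{hold}]=z(s),\qquad \mathbb E_s[\hat z'\mid \mathit{hold}]=\mathbb E_s[e'z'\mid \mathit{hold}]=\hat z(s).$$

(a) Let $P^*(s,t)=2P(s,t)$ if $t$ is labelled *hold*, and $P^*(s,t)=0$ otherwise. This is a stochastic matrix, and Lemma 5 applies to it with $x=z$. We have $m_{(1,1)}(s)=\mathbb E^*_s[e'z']=\hat z(s)$. Hence, $P^*$-almost surely, $z(s_n)\to\xi$ and $\hat z(s_n)\to\xi^2$. Both $z$ and $\hat z$ are harmonic for $P^*$, so
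$$\hat z(s)=\mathbb E_s^*[\xi^2]\ge(\mathbb E^*_s[\xi])^2=z(s)^2$$
at every state. By Jensen's inequality, $\hat u(s)\ge\mathbb E_s[(z')^2\mid\mathit{load}]\ge u(s)^2$.

(b) Add $z$ to the state, with initial value $0$, and put $\hat z=z^2$. On leaving a state, independently choose between *load* and *hold* by a fair coin and toss $e$ with bias $z$. On *load*, the new value of $z$ is the old value of $u$. On *hold*, $z$ is unchanged. All rules hold. In a finite realization, $z$ takes only finitely many values. ∎

A *monitor* is a non-deterministic machine with a finite control and finitely many stacks, initially empty, that reads one letter per step. Each of its finitely many *moves* is enabled by a given control state, letter, and top symbols (or emptiness) of the stacks. A move changes the control state and rewrites all stacks at once. The new content of a stack is obtained from the old content of some stack, or from the empty word, by at most one push or pop.

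A *monitored system* is a linear system together with finitely many monitors. Each monitor reads some components of the label, and its current move is another component. In a realization, we additionally require an assignment of configurations to states such that

- the root has the initial configuration;
- the move of each state is enabled;
- all immediate successors of a state have the configuration produced by its move.

Thus, every run from the root carries a computation of each monitor.

**Proposition 7.** *For every monitored system $\mathcal L$ there is a linear system $\mathcal L^+$, with additional label components and registers, such that every realization of $\mathcal L^+$ is a realization of $\mathcal L$, and every (finite) realization of $\mathcal L$ is covered by a (finite) realization of $\mathcal L^+$.*

*Proof.* We use a standard encoding of stacks [16]. Let the stack symbols be $2,4,\ldots,B-2$. Encode $c_1\cdots c_k$, with $c_1$ on top, by $\sum_i c_iB^{-i}$. The encoding is injective. The stack is empty iff its code is $0$, and its top symbol is $c$ iff the code lies in $[c/B,(c+1)/B]$. Pushing and popping $c$ are the maps $u\mapsto(u+c)/B$ and $u\mapsto Bu-c$.

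Give the $i$-th stack registers $u_i,\hat u_i$, both zero at the root, and apply Lemma 6 to each pair. Initial labels and linear rules express that the control starts correctly, that consecutive moves agree on the control state, and that each move is enabled. A move asks for the new code of stack $i$ to be $\alpha u_j+\beta$, where $j,\alpha,\beta$ depend only on $i$ and the move. At states with this move, impose
$$\mathbb E_s[u_i']=\alpha u_j(s)+\beta,\qquad \mathbb E_s[\hat u_i']=\alpha^2\hat u_j(s)+2\alpha\beta u_j(s)+\beta^2 .$$
Suppose that $\hat u_j(s)=u_j(s)^2$, and let $c=\alpha u_j(s)+\beta$. Then
$$c^2=\mathbb E_s[\hat u_i']\ \ge\ \mathbb E_s[(u_i')^2]\ \ge\ (\mathbb E_s[u_i'])^2=c^2 .$$
Both inequalities are equalities, so *every* immediate successor has $u_i=c$ and $\hat u_i=c^2$. By induction along paths from the root, the registers encode configurations as required. For the converse, let $u_i$ be the code of the $i$-th stack, put $\hat u_i=u_i^2$, and use Lemma 6(b). ∎

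A monitor can push all its input on one stack, copy that stack when needed, and use two other stacks as a Turing tape. It can also abandon its work in one step. We therefore describe monitors as non-deterministic programs with access to the input read so far. The input keeps arriving while the program works.

The *verifier* of a set given by (1) is the following program. For $k=0,1,\ldots$, it waits until $\omega|k$ is available and checks $T(\omega|k,f|k)$. If the check fails, it blocks. Otherwise, it makes a move marked *tick* and guesses $f(k)$. The verifier has a computation with infinitely many ticks exactly on the words of the set.

## 5 Certifying Membership in a Convex Set

A reachability rule guarantees only that every path *can* be extended to a run with infinitely many ticks. Such runs may have probability zero. For convex sets of finite dimension, this is enough.

**Lemma 8.** *Let $h:S\to[0,1]^d$ be harmonic, let $H$ be the affine hull of $h(S)$, and let $C$ be convex. Suppose that along every run from the root, the distance from $h(s_n)$ to $C\cap H$ tends to zero. Then $h(o)\in C$.*

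*Proof.* Let $D$ be the closure of $C\cap H$. From every state $s$, the martingale $h(s_n)$ converges almost surely to a point of $D$. Since $D$ is closed and convex, $h(s)\in D$. In particular, the affine hull of $D$ is $H$.

Suppose that $h(o)$ is not in the relative interior of $D$. Then there is an affine function $\lambda$, non-constant on $H$, such that $\lambda\ge0$ on $D$ and $\lambda(h(o))=0$. The function $\lambda\circ h$ is non-negative, harmonic, and zero at the root. Hence, it is zero at all states, and $\lambda$ vanishes on $H$. This is a contradiction.

A convex set and its closure have the same relative interior [15, Theorem 6.3], so $h(o)\in C\cap H$. ∎

**Lemma 9.** *Let $C$ be convex, and let $b:S\to\{0,1\}^d$ and $y:S\to[0,1]^d$ satisfy*
$$y(s)=\tfrac12\big(b(s)+\mathbb E_s[y']\big)\tag{3}$$
*for all $s$. If every path from the root extends to a run with $\sum_j2^{-j-1}b(s_j)\in C$, then $y(o)\in C$.*

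*Proof.* On the unfolding of the chain, put
$$h(s_0\cdots s_n)=\sum_{j<n}2^{-j-1}b(s_j)+2^{-n}y(s_n).$$
By (3), $h$ is harmonic. Along every run extending $s_0\cdots s_n$, it converges to $\sum_j2^{-j-1}b(s_j)$. This limit belongs to the affine hull $H$ of the values of $h$, and it is within $2^{-n}$ of $h(s_0\cdots s_n)$ in the maximum norm. For some extension, it belongs to $C$. Hence, Lemma 8 applies. ∎

## 6 Constructing the Formula $\varphi_{\mathcal S}$

Fix a convex specification $\mathcal S$. We construct a monitored system whose labels contain a component $\gamma\in\Gamma$.

### 6.1 Encoding the probabilities

Let $\mathcal R$ be the finite set of all residuals of $L_1,\ldots,L_d$. For every $L\in\mathcal R$, introduce a bit $e_L$, a register $x_L$, and the rules
$$x_L(s)=\mathbb E_s[e_L']=\mathbb E_s\big[x'_{\gamma(s)^{-1}L}\big].\tag{4}$$
We want $x_L(s)=\mathbb P_s(L)$, but (4) has other solutions as well. For a run with trace $\gamma_0\gamma_1\cdots$ and $j\ge n$, let $L^{n,j}=(\gamma_n\cdots\gamma_{j-1})^{-1}L$. Consider the condition
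$$\lim_{N\to\infty}\frac1N\sum_{j=n}^{n+N-1}e_{L^{n,j}}(s_{j+1})=\mathbf 1_L(\gamma_n\gamma_{n+1}\cdots)\quad\text{for all } n\in\mathbb N,\ L\in\mathcal R.\tag{5}$$

**Claim.** *Under* (4), *condition* (5) *holds almost surely iff $x_L(s)=\mathbb P_s(L)$ for all $s$ and $L$.*

*Proof.* By (4), the variables $X_j=x_{L^{n,j}}(s_j)$, $j\ge n$, form a bounded martingale. Moreover, $X_j$ is the conditional expectation of $e_{L^{n,j}}(s_{j+1})$ given $s_0,\ldots,s_j$. By the strong law for bounded martingale differences, the left-hand side of (5) almost surely equals $\lim_jX_j$.

If (5) holds almost surely, conditioning on a path $s_0\cdots s_n$ gives $x_L(s_n)=\mathbb P_{s_n}(L)$. Conversely, if the registers are correct, then $X_j$ is the conditional probability of $\gamma_n\gamma_{n+1}\cdots\in L$, and (5) follows from Lévy's zero-one law. ∎

Let $A^*$ be the set of words over $\Gamma\times\{0,1\}^{\mathcal R}$ that satisfy (5) and whose first component belongs to $A$. Since the sets in $\mathcal R$ are $\Delta^1_1$, the set $A^*$ is $\Sigma^1_1$.

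### 6.2 Checking the convex constraints

Add a *marker* with values *new* and *old*, a label component $b\in\{0,1\}^d$, and a vector $y$ of $d$ registers. The root is old. With the marker referring to the next state, impose
$$\mathbb P_s(\mathit{new})=\tfrac12,\qquad \mathbb E_s[y'\mid\mathit{new}]=(x_{L_1}(s),\ldots,x_{L_d}(s)),\qquad y(s)=\tfrac12\big(b(s)+\mathbb E_s[y'\mid\mathit{old}]\big).\tag{6}$$

The first monitor reads and stores $\gamma$, the marker, and $b$. Until it sees the first *new*, it ticks at every step. When it reads *new* at position $n$, it abandons its current work. It then runs the verifier of $K_w$, where $w=\gamma_0\cdots\gamma_{n-1}$, on the digits $b(s_n),b(s_{n+1}),\ldots$.

We impose the reachability rule $(U,V)$ where $U$ consists of the old labels, and $V$ of the old labels at which this monitor ticks.

Each verification is almost surely abandoned. However, it continues forever in the chain conditioned on *old*, and that is where we apply Lemma 9.

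### 6.3 Checking the almost-sure condition

A witness for $A^*$ may depend on the future of the run, so the second monitor guesses only an upper bound on it. Let $T$ be the relation in (1) for $A^*$.

The monitor works in *attempts*. An attempt begins with a move marked *start*. For $n=1,2,\ldots$, the monitor guesses a number $g(n-1)$ and waits until the prefix $\omega|n$ of the entire input is available. It then searches for $f\in\mathbb N^n$ such that $f\le g$ pointwise and $T(\omega|k,f|k)$ for all $k\le n$. If there is one, it makes a move marked *pass*. Otherwise, it makes a move marked *fail*, discards $g$, and immediately starts a new attempt.

Apply Propositions 7 and 4 to the resulting system. Let $\psi$ be the formula obtained, with a conjunct saying that the observable propositions agree with the component $\gamma$ at all states. We put
$$\varphi_{\mathcal S}\ \equiv\ \psi\ \wedge\ \mathbf G_{=1}\mathbf F_{=1}\,\mathit{pass}\ \wedge\ \mathbf G_{=1}(\mathit{start}\Rightarrow\mathbf F_{\le1/2}\,\mathit{fail}).$$

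### 6.4 The correctness of $\varphi_{\mathcal S}$

**Proposition 10.** *Every model of $\varphi_{\mathcal S}$ satisfies $\mathcal S$.*

*Proof.* The model is a realization of the monitored system. By the last conjunct, the probability of at least $k$ failures is at most $2^{-k}$. Hence, almost every run has a last attempt, and this attempt passes infinitely often. By König's lemma, the input word then has a witness bounded by $g$. So $A^*$ holds almost surely. This gives $\mathbb P_o(A)=1$ and, by the Claim, $x_L(s)=\mathbb P_s(L)$ for all $s$ and $L$.

Consider a path from $o$ with trace $w$ and last state $s$. Let $t$ be a new immediate successor of $s$. Consider the chain rooted at $t$ in which transitions into old states have doubled probability and the other transitions are removed. By (6), this chain satisfies (3).

By the reachability rule, every path in this chain extends to a run on which the first monitor ticks infinitely often. Prepend the given path from $o$. In the resulting run, the last *new* marker is the one at $t$, so the monitor runs the verifier of $K_w$ forever. The digits from $t$ onwards therefore represent a point of $K_w$. Lemma 9 gives $y(t)\in K_w$.

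By (6), the vector $(\mathbb P_s(L_i))_i$ is a countable convex combination of such vectors $y(t)$. A bounded convex subset of $\mathbb R^d$ is closed under countable convex combinations, so this vector belongs to $K_w$. ∎

**Proposition 11.** *Every chain satisfying $\mathcal S$ is $O$-bisimilar to a model of $\varphi_{\mathcal S}$.*

*Proof.* Put $x_L(s)=\mathbb P_s(L)$. Toss the bits $e_L$ with these biases and the marker by a fair coin, and unfold the chain into a tree. Then (4) holds, and $A^*$ has probability one by the Claim. All remaining data will be functions of the nodes of this tree.

The *thread* of a node consists of the node and the descendants reached from it by entering only old nodes. The threads of the root and of the new nodes partition the tree. On the thread of the root, put $b=y=0$.

Let $t$ be a new node whose parent $s$ is reached with trace $w$. Choose a binary expansion $b_0b_1\cdots$ of the vector $(\mathbb P_s(L_i))_i\in K_w$, and a witness for it. At depth $j$ of the thread of $t$, put $b=b_j$ and $y=\sum_i2^{-i-1}b_{j+i}$. On this thread, let the first monitor guess the chosen witness. Then (6) holds and the monitor never blocks. It ticks infinitely often along every infinite branch of a thread, so the reachability rule holds.

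For the second monitor, consider a node at which an attempt starts. Let $\mu$ be the distribution of the entire input word conditioned on visiting this node. Then $\mu(A^*)=1$. We use the usual capacitability argument. Choose $g(0),g(1),\ldots$ successively so that each of the analytic sets
$$A_n=\{\omega\mid \omega\text{ has a witness } f \text{ with } f(i)\le g(i)\text{ for all } i<n\}$$
has measure greater than $1/2$. This is possible because $A_0=A^*$, and $A_n$ is the increasing union of the candidates for $A_{n+1}$ as $g(n)\to\infty$. Let the monitor guess this $g$. The attempt never fails on $\bigcap_nA_n$, so it fails with probability at most $1/2$. An attempt that never fails passes infinitely often.

We have constructed a realization that satisfies the last two conjuncts of $\varphi_{\mathcal S}$. By Propositions 7 and 4, it is covered by a model of $\varphi_{\mathcal S}$. ∎

## 7 Extension to the $\mathbf F,\mathbf G$-Fragment and to Finite Models

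Fix propositions $a_1,\ldots,a_d$. The *value* of a chain is the vector $(\mathbb P_o(\mathbf F a_1),\ldots,\mathbb P_o(\mathbf Fa_d))$. Let $\mathit{Val}(\varphi)$ and $\mathit{Val}_{\rm fin}(\varphi)$ be the sets of values of all models and of all finite models of $\varphi$. For a monitored system with a distinguished vector $y$ of $d$ registers, the *value* of a realization is $y(o)$.

**Proposition 12.** *For every such system there is a formula $\varphi$ of the $\mathbf F,\mathbf G$-fragment such that $\mathit{Val}(\varphi)$ is the set of values of its realizations, and $\mathit{Val}_{\rm fin}(\varphi)$ is the set of values of its finite realizations.*

*Proof.* Add a label component $\beta\in\{0,1\}^d$ and a vector $\eta$ of registers. Require $\eta(o)=y(o)$, and $\eta(s)=\frac12(\beta(s)+\mathbb E_s[\eta'])$ at all states. Then
$$y(o)=\sum_k2^{-k-1}\,\mathbb E_o[\beta(s_k)].\tag{7}$$
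No values are lost, even for finite realizations. To see this, take a fresh copy of the root and choose its $\beta$ so that $2y(o)-\beta\in[0,1]^d$. In the first step, toss a vector of bits with this mean, and keep it forever as both $\beta$ and $\eta$.

By Proposition 7 and the proof of Proposition 4, we may now assume that the system consists of initial labels, reachability rules, and basic conditions (2), with the phase increasing at every step. The value is given by (7).

Use the labels as propositions, together with a proposition *dead*. For a label $p$, write $p^\circ$ for $p\wedge\neg\mathit{dead}$ and $p^\dagger$ for $p\wedge\mathit{dead}$. The formula $\varphi$ says that the root is live (not dead) and has an initial label, and that every state satisfies the following.

1. It has exactly one label and satisfies $\mathbf F_{=1}\mathit{dead}$. It satisfies $a_i$ iff it is dead and $\beta_i=1$.
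2. $p^\dagger\Rightarrow\mathbf G_{=1}\,p^\dagger$ and $p^\circ\Rightarrow\mathbf G_{=1/2}\,p$, for every label $p$.
3. $p^\circ\Rightarrow\mathbf G_{=0}(p^\circ\vee q^\dagger)$, for all labels $q\ne p$. If, moreover, the phase of $q$ does not follow that of $p$, also $p^\circ\Rightarrow\mathbf G_{=0}(p^\circ\vee q)$.
4. For each condition (2) where $p$ has phase $i$,
$$p^\circ\Rightarrow\mathbf G_{\bowtie\, r/2^{k+1}}\big((\mathit{ph}_i\vee\cdots\vee\mathit{ph}_{i+k})\wedge(\mathit{dead}\Rightarrow\mathit{ph}_{i+k}\wedge E)\big).$$
5. $p^\circ\Rightarrow\mathbf G_{>0}(U\wedge(\mathit{dead}\Rightarrow V))$, for each reachability rule $(U,V)$ and $p\in U$.

Consider a chain with a live root that satisfies items 1–3. By item 2, every state keeps its label forever with positive probability, and dead states keep it surely. Item 3 then implies that every change of label leads from a live state to a live state of the next phase.

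For live $s$, let $P^*(s,t)$ be twice the probability that $t$ is the first state whose label differs from that of $s$. By item 2, $P^*$ is a stochastic matrix. By the strong Markov property, the starting state and the states at which the label changes form a run of $P^*$ stopped at an independent time $N$, where $\mathbb P(N=k)=2^{-k-1}$. Almost surely, the original run dies while carrying its last label.

There are five phases and $k\le3$. Hence, up to a null set, the event in item 4 says that $N=k$ and the last label is in $E$. So item 4 is equivalent to (2) for $P^*$. Likewise, item 5 is equivalent to the reachability rule for $P^*$. Finally, the value of the chain is the sum (7) computed for $P^*$. Thus, every (finite) model gives a (finite) realization with the same value.

Conversely, take a realization. Halve all transition probabilities, and let each state move with probability $1/2$ to an absorbing dead copy of itself. Define the $a_i$ by item 1. Then items 1–3 hold and $P^*$ is the original matrix, so this is a model with the same value. It is finite if the realization is. ∎

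**Proposition 13.** *For every convex $\Sigma^1_1$ set $C\subseteq[0,1]^d$ there is a formula of the $\mathbf F,\mathbf G$-fragment with $\mathit{Val}=C$ and $\mathit{Val}_{\rm fin}=\emptyset$.*

*Proof.* Take the system with digits $b$, registers $y$, rule (3), and a monitor that stores all digits and runs the verifier of $C$ on them. Require that a tick is reachable from every state. By Lemma 9, all values belong to $C$. Every point of $C$ is the value of a realization consisting of a single run, which follows a binary expansion of the point and a witness for it. No realization is finite, since the stack of digits grows at every step. Apply Proposition 12. ∎

Call a subset of $[0,1]^d$ *enumerable* if it is the union of a recursively enumerable family of sets, each defined by a Boolean combination of polynomial inequalities with integer coefficients. A finite model cannot run through all digits of an irrational vector. Instead, we test the inequalities by sampling.

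**Proposition 14.** *For every convex enumerable set $C\subseteq[0,1]^d$ there is a formula of the $\mathbf F,\mathbf G$-fragment with $\mathit{Val}=\mathit{Val}_{\rm fin}=C$.*

*Proof.* An inequality $p>0$ is the disjunction of the inequalities $kp-1\ge0$ over $k\ge1$. Hence, $C=\bigcup_{n\ge1}C_n$, where
$$C_n=\{x\in[0,1]^d\mid p(x)\ge0\text{ for all }p\in\mathcal P_n\}$$
and $\mathcal P_n$ is a non-empty finite set of integer polynomials computable from $n$. By Proposition 12, it suffices to construct a monitored system.

*The system.* The labels contain $b,e\in\{0,1\}^d$. There is a vector $y$ of $d$ registers and one further register $z$. The monitor works in two stages, and a reachability rule requires that the second stage is reachable from every state.

In the first stage, the monitor stores the digits $b$, and rule (3) is imposed. After a non-deterministically chosen number $n\ge1$ of steps, the monitor enters the second stage and stays there. The stored digits define the map
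$$\alpha(y)=\sum_{j<n}2^{-j-1}b(s_j)+2^{-n}y.\tag{8}$$

In the second stage, we impose $y(s)=\mathbb E_s[y']=\mathbb E_s[e']$, and the monitor is deterministic. It computes the polynomials $p\circ\alpha$ for $p\in\mathcal P_n$ and clears their denominators. It then *tests* them cyclically forever, restoring its stacks after each cycle.

A test of a polynomial $\sum_Ic_Iy^I$ of degree at most $k$ starts with a move marked *begin*. In the next $k$ steps, the monitor records the values $e^1,\ldots,e^k$ of $e$. It computes
$$v=\sum_{I=(i_1,\ldots,i_l)}c_I\,e^1_{i_1}\cdots e^l_{i_l}.$$
It then emits, one by one, the $r$ binary digits of $\frac12+2^{-r}v\in(0,1)$, where $r\ge1$ is least such that $2^{r-1}>\sum_I|c_I|$. The test finishes with a move marked *end*. In the second stage, we impose
$$z(s)=\begin{cases}0&\text{at an \textit{end} move},\\ \frac12(\sigma+\mathbb E_s[z'])&\text{at a move emitting the digit }\sigma,\\ \mathbb E_s[z']&\text{otherwise},\end{cases}$$
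and $z(s)\ge\frac12$ at every *begin* move. A test takes bounded time, so at its *begin* move we have $z(s)=\frac12+2^{-r}\mathbb E_s[v]$. In the notation of Lemma 5, the last rule therefore says
$$\sum_Ic_I\,m_I(s)\ge0.\tag{9}$$

*Every point $x\in C$ is the value of a finite realization.* Let $x\in C_n$. The first stage is a path of $n$ states carrying the first $n$ digits of an expansion of $x$, with $y$ equal to the corresponding tails. In the second stage, $y$ is constantly $y^*=\alpha^{-1}(x)$, and the vectors $e$ are independent with mean $y^*$. A state of this stage is a configuration of the monitor together with the current $e$. There are finitely many of them. Let $z(s)$ be the expected value of the number whose digits are emitted from $s$ until the next *end*. Set all unused components to zero. Since $m_I=(y^*)^I$ and $x\in C_n$, inequality (9) holds.

*The value of every realization belongs to $C$.* Unfold the realization. For a node $t$, let $n(t)$ be the number of first-stage nodes strictly before $t$. Let $\alpha_t$ be the map (8) given by their digits, and put $h(t)=\alpha_t(y(t))$. The function $h$ is harmonic. Let $H$ be the affine hull of its values.

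Let $t$ be in the second stage. By Lemma 5, on almost every run from $t$, the vector $y$ converges to some $\xi$ and each $m_I$ converges to $\xi^I$. Every polynomial is tested infinitely often, so (9) gives $\alpha_t(\xi)\in C_{n(t)}$. Hence, $h(t)=\mathbb E_t[\alpha_t(\xi)]$ lies in the convex hull of the compact set $C_{n(t)}$. Therefore, $h(t)\in C\cap H$.

A first-stage node $t$ has a second-stage descendant, and the values of $h$ at the two nodes differ by at most $2^{-n(t)}$ in the maximum norm. So the distance from $h$ to $C\cap H$ also tends to zero along the runs that stay in the first stage. By Lemma 8, $y(o)=h(o)\in C$. ∎

## 8 The Expressiveness Results

Bisimilar states have the same distribution of traces, and their paths can be matched state by state. Hence, satisfaction of a convex specification is invariant under $O$-bisimilarity. Propositions 10 and 11, together with Lemma 1(c), give our main result.

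**Theorem 15.** *For every convex specification $\mathcal S$ (Definition 2), one can construct a PCTL formula with one hidden proposition such that a chain satisfies $\mathcal S$ iff it is $O$-bisimilar to a model of the formula.*

Conversely, by (T), every PCTL formula is a convex specification over propositions encoding its types. The events are the $L_\Phi$. The set $K_w$ is the box prescribed by the last letter of $w$, and it is empty if this letter is not a type or if the first letter makes the formula false. Thus, with hidden propositions, the two formalisms specify the same classes. The same use of types applies to PCTL\*, whose path formulae are also $\omega$-regular, so PCTL\* specifies no further classes.

The finiteness of $d$ is essential. The following class is defined by a computable list of linear equations between probabilities of $\omega$-regular events at the root.

**Proposition 16.** *Let $O=\{a\}$. No formula specifies the class of chains in which $\gamma(s_1)$ is uniformly distributed and independent of $\gamma(s_2)\gamma(s_3)\cdots$.*

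*Proof.* Suppose that $\varphi$ does. For each $\omega\in\Gamma^\omega$, take a model $M_\omega$ whose trace from position $2$ is $\omega$. Infinitely many of these models have the same root type; consider only those. Let $v_\omega$ be the vector listing $\mathbb P_o(L_\Phi\text{ and }s_1\models a)$ in $M_\omega$ for all path subformulae $\Phi$.

By Radon's theorem, there are two convex combinations of the $v_\omega$ with disjoint finite supports and the same sum. Form the two corresponding mixtures. In the first one, replace the transitions from the root into $a$-states by those of the second. The probabilities of all $L_\Phi$ are unchanged, so the result is a model by (T). In this model, the later letters determine $\gamma(s_1)$, which is a contradiction. ∎

**Theorem 17.** *For a Markov chain $M$, the following are equivalent.*

(i) *There is a satisfiable PCTL formula all of whose models are $O$-bisimilar to $M$.*

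(ii) *$M$ is $O$-bisimilar to a hyperarithmetical chain of bounded branching.*

*In* (i), *one hidden proposition suffices.*

*Proof.* (ii)⇒(i). Unfold the hyperarithmetical chain. Using finitely many fresh propositions, label each non-root node by its rank among its siblings in the order of $\mathbb N$. Each node is now determined by its trace $w$ over the enlarged alphabet.

For each letter $c$, take the event that the letter at position $1$ is $c$. Let $K_w$ contain just the distribution of the next letter at the node $w$, and let it be empty if there is no such node. Let $A$ contain all words. This is a convex specification, and the tree satisfies it. The unfolding of every chain satisfying it covers the tree, by mapping each path to its trace. Apply Theorem 15, and hide the fresh propositions by Lemma 1(c).

(i)⇒(ii). Let $\varphi$ be the formula. By Lemma 1(b), the quotient of $M$ by $O$-bisimilarity has branching at most some $B$.

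Two states are $O$-bisimilar iff they satisfy the same formulae built from $O$, Boolean connectives, and $\mathbf X_{>r}$ (cf. [6,13]). Indeed, each class of logically equivalent states is a decreasing intersection of definable sets, so logical equivalence is a bisimulation. Fix an effective enumeration of these formulae, and order the bisimilarity classes lexicographically by their sequences of truth values. Let $M^*$ be the unfolding of the quotient, with nodes named by words over $\{1,\ldots,B\}$ according to this order.

Every model $N$ of $\varphi$ yields the same $M^*$. Moreover, $M^*$ is uniformly arithmetical in $N$ and the table of truth values of the enumerated formulae in $N$. Being a model of $\varphi$ and the correctness of the table are arithmetical conditions. Consider a statement saying that a word is a node of $M^*$, that a node has a given valuation, or that a transition probability exceeds a given rational. Both this statement and its negation can be written as "there exist a model of $\varphi$ and a correct table from which this answer is obtained". Hence, $M^*$ is $\Delta^1_1$. ∎

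**Theorem 18.** *For $Y\subseteq X\subseteq[0,1]^d$, the following are equivalent.*

(i) *$X=\mathit{Val}(\varphi)$ and $Y=\mathit{Val}_{\rm fin}(\varphi)$ for some PCTL formula $\varphi$.*

(ii) *The same holds for some formula of the $\mathbf F,\mathbf G$-fragment.*

(iii) *$X$ is a finite union of convex $\Sigma^1_1$ sets, and $Y$ is a finite union of convex enumerable sets.*

*The formula in* (ii) *is computable from descriptions of the convex sets.*

*Proof.* (ii)⇒(i) is trivial. For (iii)⇒(ii), take the disjunction of the formulae given by Proposition 13 for the parts of $X$ and by Proposition 14 for the parts of $Y$.

For (i)⇒(iii), let $O=\{a_1,\ldots,a_d\}$ and split the models by the type of the root. There are finitely many types. For each of them, Lemma 1(a) shows that the values of all models form a convex set, and so do the values of finite models.

The first set is $\Sigma^1_1$. Indeed, a countable chain can be encoded by an element of $\mathbb N^{\mathbb N}$, and its root type and value are arithmetical in the code.

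For the second set, enumerate all finite directed graphs labelled by types, with the given type at the root. On a fixed graph, the probabilities of the path formulae are the unique solutions of linear systems whose coefficients are the transition probabilities. So the hypothesis of (T) and the value are first-order definable over the reals. Effective quantifier elimination shows that the set of values is enumerable. ∎

**Corollary 19.**

(a) *For $d=1$ and $p\in[0,1]$, some formula has $\mathit{Val}=\{p\}$ iff $p$ is hyperarithmetical. The suprema of non-empty sets $\mathit{Val}_{\rm fin}(\varphi)$ are exactly the lower semicomputable reals in $[0,1]$.*

(b) *There is a fixed formula $\psi$ of the $\mathbf F,\mathbf G$-fragment such that, for input rationals $p,q$, the satisfiability of $\psi\wedge\mathbf F_{=p}\,a_1\wedge\mathbf F_{=q}\,a_2$ is $\Sigma^1_1$-complete, and its finite satisfiability is $\Sigma^0_1$-complete.*

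(c) *For $d=2$, deciding whether $\mathit{Val}(\varphi)=\mathit{Val}(\psi)$ is $\Pi^1_2$-complete, even for the $\mathbf F,\mathbf G$-fragment.*

*Proof.* (a) A singleton is $\Sigma^1_1$ iff its element is hyperarithmetical. The rationals below the supremum of an enumerable set can be enumerated by quantifier elimination. Conversely, if $p$ is lower semicomputable, then $\{0\}\cup[0,p)$ is convex and enumerable.

For $Z\subseteq[0,1]$, let $\widehat Z$ be the convex hull of $\{(x,x^2)\mid x\in Z\}$. By strict convexity, $(x,x^2)\in\widehat Z$ iff $x\in Z$. If $Z$ is $\Sigma^1_1$ or enumerable, then so is $\widehat Z$, uniformly.

(b) Choose $E_0\subseteq E_1\subseteq\mathbb N$, where $E_0$ is $\Sigma^0_1$-complete and $E_1$ is $\Sigma^1_1$-complete. Let $Z_i=\{2^{-n}\mid n\in E_i\}$, and apply Theorem 18 to $Y=\widehat{Z_0}$ and $X=\widehat{Z_1}$. Both reductions map $n$ to $(2^{-n},4^{-n})$. The upper bounds follow from the descriptions of $X$ and $Y$.

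(c) Equality of two $\Sigma^1_1$ sets is a $\Pi^1_2$ statement. Let $D\subseteq[0,1]$ be the Cantor set. Every $\Pi^1_2$ subset of $\mathbb N$ has the form $\{n\mid Z_n=D\}$ for a $\Sigma^1_1$ family of sets $Z_n\subseteq D$. Apply Theorem 18 to $X=\widehat{Z_n}$ and to $X=\widehat D$, both with $Y=\emptyset$. ∎

## 9 Conclusions

We have shown that PCTL with one hidden proposition expresses all convex specifications of Definition 2 up to bisimilarity. We have also determined which individual chains it can specify, and which sets of reachability probabilities it can enforce over all models and over finite models.

Two questions remain open. Theorem 15 describes the specifiable classes by a normal form, and Proposition 16 shows that convexity alone does not suffice in infinite dimension. It would be interesting to characterize these classes by closure properties. Our proof of Theorem 15 also relies on step-bounded connectives, and we do not know which classes the $\mathbf F,\mathbf G$-fragment specifies when stuttering is ignored.
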